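\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bw}{\mb{w}}
\newcommand{\by}{\mb{y}}
\newcommand{\bz}{\mb{z}}
\newcommand{\bh}{\mb{h}}
\newcommand{\bk}{\mb{k}}
\newcommand{\bpsi}{\bs{\psi}}
\newcommand{\brho}{\bs{\rho}}
\newcommand{\bdel}{\bs{\delta}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\bG}{\bs{\Gamma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Nuisance radii and universal compression: a necessary and sufficient condition for adaptivity in elliptical models under shadowing}
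\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From independent elliptical observations, location and shape can be estimated as accurately without knowing the law of the radii as with it. We determine how far this property extends when the directions remain independent and uniform, while the $n$ radii follow a joint law from a prescribed family, with no stationarity or mixing. Under moment and Fisher information conditions, we prove that two properties of the family are equivalent. The first is that one randomized estimator is asymptotically as efficient as an oracle who knows the radial law, on average over the levels of an independent log-normal shadowing of the radii. The second is that the quantized log-radii can be universally compressed with redundancy $o(n)$. Efficiency then also holds at every individual level, including zero, at which the Fisher information is asymptotically right-continuous. We also compute the price of non-adaptivity. Among unbiased estimating functions, the minimax loss of information on the shape, integrated over the shadowing levels, equals twice the minimax redundancy per symbol, up to $O(n^{-1/3})$. For compound-Gaussian data in dimension at least three with bounded textures, the equivalence gives sharp thresholds: adaptivity under shadowing holds for textures with $k_n$ jumps if and only if $k_n=o(n)$, and for $q$-level Markov textures of order $k_n$ if and only if $q^{k_n}=o(n)$.
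\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} statistical model is called \textit{adaptive} when its parameter of interest can be estimated as well as if its infinite-dimensional nuisance were known. Stein \cite{Stein} gave a necessary condition for this: the efficient parametric score must be orthogonal to the nuisance tangent space. Elliptical distributions are a leading example. Their location and shape satisfy the condition \cite{HP,Paindaveine}, and adaptive estimators exist \cite{Bickel}.

Fortunati, Delmas and Ollila \cite{FDO} computed the relevant projections explicitly and extended the analysis to parameterized location and scatter. Their aim was to find out which unrealistic assumptions can be given up at no cost in efficiency. They compare three models, in which the density generator is known (M1), known up to finitely many parameters (M2), or unknown (M3). All three keep one strong assumption: the radii of the observations are independent and identically distributed (iid). In radar clutter, for instance, the local power is correlated, drifts, and jumps at clutter edges. This suggests a fourth model.
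\begin{itemize}
\item[M4] \textit{The joint law of the radii is only known to belong to a family $\cC$.} The directions are iid, uniform and independent of the radii. The family may consist of iid laws, of Markov chains of growing order, of laws indexed by $n$ deterministic textures, and so on.
\end{itemize}
The question of \cite{FDO} now becomes: \textit{for which families $\cC$ does ignorance of the radial law cost nothing?}

Tangent spaces cannot decide this, because in M4 the orthogonality condition holds for every family. The answer comes from source coding. We say that the radii are \textit{shadowed} at level $s\geq0$ when their logarithms receive independent $N(0,s)$ increments. Under the moment and Fisher information assumptions A1 and A2 below, we prove the following.
\begin{itemize}
\item A family is adaptive across shadowing levels \textit{if and only if} it has a universal code with vanishing redundancy per symbol (Theorem \ref{th_main}). Any such code can be turned into an efficient estimator, and any such estimator into a universal code. Shadowing cannot be omitted from the second implication.
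\item For every $n$, the minimax loss of shape information among unbiased estimating functions, integrated over $s$, is twice the minimax redundancy per symbol, up to $O(n^{-1/3})$ (Theorem \ref{th_price}).
\end{itemize}
To give a meaning to efficiency in M4, we also prove local asymptotic mixed normality without any stationarity or mixing. The only additional assumption is a continuity property of the Fisher information (Proposition \ref{prop_lamn}).

Earlier results on adaptivity beyond iid sampling concern specific nuisance structures. Among them are time series with iid innovations \cite{DKW}, conditionally symmetric martingale differences \cite{Hodgson}, and incidental parameters \cite{Pfanzagl,Strasser}; information matrices for spherically invariant processes are studied in \cite{DAF}. For iid data, Klaassen \cite{Klaassen} showed that an asymptotically linear estimator yields an estimator of its own influence function, and the first step of our converse is in this spirit. That information bounds may be unattainable is known from \cite{RB}. Entropy minimization \cite{WTP} and score matching \cite{FKXS} have been used to build estimators under iid noise. On the information-theoretic side, we rely on Verd\'u's formula for mismatched estimation \cite{Verdu}. The closest precursor of Theorem \ref{th_price} is the identity between minimax filtering regret and capacity of No and Weissman \cite{NW}. We are not aware of an earlier characterization of adaptivity by universal coding.

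Sect. \ref{sec_model} introduces the model and the notion of efficiency. Sect. \ref{sec_main} contains the equivalence, and Sect. \ref{sec_price} the price of non-adaptivity. Parameterized models are treated in Sect. \ref{sec_par} and compound-Gaussian data in Sect. \ref{sec_app}. Sect. \ref{sec_con} concludes, and the technical proofs are collected in the Appendix.

\textit{Notation}: For $\mb{a},\mb{b}\in\R^n$, we put $\langle\mb{a},\mb{b}\rangle_n\triangleq n^{-1}\sum_ta_tb_t$ and $|\mb{a}|_n^2\triangleq\langle\mb{a},\mb{a}\rangle_n$. If $\mb{a}$ is random, $\|\mb{a}\|^2\triangleq E|\mb{a}|_n^2$. The Euclidean norm is $|\cdot|$, and $\mb{1}$ is the vector of ones. Scalar functions and products act on vectors entry by entry, and $\clip_K$ is the truncation to $[-K,K]$. Relative entropy is $D(\cdot\|\cdot)$, in nats. An array $(\xi_t)_{t\le n}$ is \textit{uniformly integrable} (UI) if
\[
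\lim_{K\to\infty}\limsup_n n^{-1}\sum\nolimits_tE\{|\xi_t|1_{|\xi_t|>K}\}=0,
\]
and it tends to zero \textit{in measure} if $n^{-1}\sum_t\Pr(|\xi_t|>\eta)\to0$ for all $\eta>0$. The two properties together give $n^{-1}\sum_tE|\xi_t|\to0$. Conditional expectations, and products with independent factors having a fixed integrable law, preserve UI. The letter $C$ denotes constants that do not depend on $n$.

\section{Models, score vectors and efficiency}\label{sec_model}
\subsection{Elliptical observations with dependent radii}
Fix the dimension $m\geq2$. We observe
\begin{equation}\label{model}
\mb{x}_t=\bs{\mu}+e^{w_t}\mb{V}^{1/2}\mb{u}_t,\qquad t=1,\ldots,n.
\end{equation}
The $\mb{u}_t$ are iid and uniform on the unit sphere of $\R^m$. They are independent of the vector of \textit{log-radii} $\bw$, whose law $P_n$ has a density $f$ on $\R^n$. The shape matrix has unit determinant, so the scale is part of $P_n$. We write $\mb{V}=\exp\mb{H}$, with $\mb{H}$ symmetric and traceless, and $\bth\triangleq(\bs{\mu},\mb{H})\in\R^d$.

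Let $w_t(\bth)\triangleq\frac12\ln[(\mb{x}_t-\bs{\mu})^T\mb{V}^{-1}(\mb{x}_t-\bs{\mu})]$. The density of the data is
\[
p_{\bth}\propto f(\bw(\bth))\exp\Big(-m\sum\nolimits_tw_t(\bth)\Big).
\]
When $\sqrt f$ has a square-integrable weak gradient, define
\[
\brho\triangleq\nabla\ln f,\qquad\bpsi\triangleq m\mb{1}-\brho,\qquad J(P_n)\triangleq\|\brho(\bw)\|^2,
\]
and put $J(P_n)=\infty$ otherwise. With $\mb{a}_t(\bth)\triangleq-\nabla_{\bth}w_t(\bth)$, the normalized score is
\begin{equation}\label{score}
\bD_n(\bth)\triangleq n^{-1/2}\nabla_{\bth}\ln p_{\bth}=n^{-1/2}\sum\nolimits_t\psi_t(\bw(\bth))\,\mb{a}_t(\bth).
\end{equation}

At the true parameter, the location block of $\mb{a}_t$ is $e^{-w_t}\mb{V}^{-1/2}\mb{u}_t$. Its component along a variation $\dot{\mb{V}}$ of the shape is $\frac12\mb{u}_t^T\mb{V}^{-1/2}\dot{\mb{V}}\mb{V}^{-1/2}\mb{u}_t$, a traceless quadratic form. Hence $E\{\mb{a}_t|\bw\}=\mb{0}$ and
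\[
E\{\mb{a}_t\mb{a}_t^T|\bw\}=\mb{K}_{\bth}(w_t)\triangleq\mathrm{blkdiag}(m^{-1}e^{-2w_t}\mb{V}^{-1},\mb{G}_{\mb{V}}).
\]
Here $\mb{G}_{\mb{V}}$ is positive definite and smooth in $\mb{V}$, and $\mb{G}_{\mb{I}}$ is $[2m(m+2)]^{-1}$ times the identity for the Frobenius inner product. In particular, the score is orthogonal to every function of $\bw$, which is Stein's condition. Its conditional covariance given $\bw$ is
\begin{equation}\label{Gamma}
\bG_n(\bth)\triangleq\mathrm{blkdiag}\big(m^{-1}|e^{-\bw}\bpsi|_n^2\,\mb{V}^{-1},\;|\bpsi|_n^2\,\mb{G}_{\mb{V}}\big),
\end{equation}
evaluated at $\bw=\bw(\bth)$. For iid radii, $m^{-1}|e^{-\bw}\bpsi|_n^2$ and $|\bpsi|_n^2/(m(m+2))$ converge to the coefficients $\beta(g)$ and $\alpha(g)$ of \cite{FDO}.

\subsection{Essentials on shadowing}
For a law $P$ on $\R^n$, let $P^s$ be the law of $\by=\bw+\sqrt s\,\bz$, where $\bw\sim P$ and $\bz\sim N(\mb{0},\mb{I}_n)$ are independent. Its score is $\brho_P^s$, or simply $\brho^s$, and $\bpsi^s\triangleq m\mb{1}-\brho^s$. We use four known identities, for laws with finite second moments.
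\begin{itemize}
\item[I1] For $s>0$, $\brho^s(\by)=-s^{-1/2}E\{\bz|\by\}$, and so $E(\rho_t^s)^4\leq3/s^2$. If $J(P)<\infty$, then also $\brho^s(\by)=E\{\brho(\bw)|\by\}$, and so $J(P)-J(P^s)=\|\brho(\bw)-\brho^s(\by)\|^2$. Both formulas follow by differentiating the convolution. In particular, $J(P^s)$ is nonincreasing in $s$.
\item[I2] (de Bruijn; see \cite{Barron}.) If $J(P)<\infty$, the differential entropy of $P^s$ exceeds that of $P$ by $\frac n2\int_0^sJ(P^\sigma)d\sigma$.
\item[I3] (Verd\'u \cite{Verdu}; see also \cite[Prop. 1.5]{KO}.) With expectations under $P^s$,
\[
\int_0^\infty\|\brho_P^s-\brho_M^s\|^2ds=\frac2nD(P\|M).
\]
\item[I4] (See \cite[Sect. 2.3]{EM}.) Let $\gamma=1/s$ and $\mb{C}_\gamma\triangleq\mathrm{Cov}(\bw|\by)$. Then $\frac{d}{d\gamma}E\,\tr\,\mb{C}_\gamma=-E\,\tr\,\mb{C}_\gamma^2$. Moreover, $E\,\tr\,\mb{C}_\gamma\leq n\min\{1/\gamma,\|\bw\|^2\}$.
\end{itemize}
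The moment condition on $M$ in I3 is harmless. Reweighting any $M$ by $\exp(-\eta|\bw|_n^2)$ and normalizing makes all its moments finite, and increases $D(P\|M)$ by at most $\eta\|\bw\|^2$.

\subsection{Sources and efficient estimators}
A \textit{source} is a sequence $P=(P_n)$ of laws on $\R^n$, indexed by an infinite set of integers along which limits are taken. No consistency between different $n$ is required. We consider the following assumptions.
\begin{itemize}
\item[A1] $\sup_n\|\bw\|<\infty$ and $\sup_nJ(P_n)<\infty$.
\item[A2] The array $e^{-2w_t}(1+\psi_t^2)$ is UI.
\end{itemize}
For iid radii with $\mathcal{Q}=e^{2w_1}$, they say that $\alpha(g)$, $\beta(g)$, $E\ln^2\mathcal{Q}$ and $E\mathcal{Q}^{-1}$ are finite. Thus Cauchy tails are allowed. By I1 and Jensen's inequality, both assumptions pass from $P$ to $P^s$.

A source satisfying A1 and A2 is called \textit{regular} if
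\begin{equation}\label{regular}
\lim_{s\downarrow0}\limsup_n\,[J(P_n)-J(P_n^s)]=0.
\end{equation}
In words, no information is stored at scales that vanish as $n$ grows. For a regular source, I1 shows that $\psi_t^2$ is UI.

Regularity is a mild requirement, in two senses. First, it holds for every stationary source satisfying A1 and A2. Indeed, marginal scores are conditional expectations of the joint score, so $nJ(P_n^s)$ is superadditive and $J(P_n^s)\to\sup_kJ(P_k^s)$. This limit is nonincreasing and lower semicontinuous in $s$, hence right-continuous. Second, for any source satisfying A1 and A2, Helly's selection theorem applied to the functions $s\mapsto J(P_n^s)$ gives the following property.
\begin{itemize}
\item[(H)] Every subsequence has a further subsequence along which $P^s$ is regular for all but countably many $s$.
\end{itemize}

The next result is proved in Appendix \ref{app_lamn}.

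\begin{proposition}\label{prop_lamn}
Let $P$ be a regular source, and let $\bth_n$ and $\bh_n$ be bounded sequences. Under $p_{\bth_n}$:
\begin{enumerate}
\item $\bG_n(\bth_n)$ and its inverse are bounded in probability, and the conditional law of $\bG_n^{-1/2}\bD_n(\bth_n)$ given $\bw$ converges weakly to $N(\mb{0},\mb{I}_d)$, in probability.
\item The laws $p_{\bth_n}$ and $p_{\bth_n+\bh_n/\sqrt n}$ are mutually contiguous, and
\begin{equation}\label{lamn}
\ln\frac{p_{\bth_n+\bh_n/\sqrt n}}{p_{\bth_n}}=\bh_n^T\bD_n(\bth_n)-\frac12\bh_n^T\bG_n(\bth_n)\bh_n+o_P(1).
\end{equation}
\end{enumerate}
\end{proposition}

So the model with \textit{known} $P$ is locally asymptotically mixed normal along every subsequence on which $\bG_n$ converges in law. In such a model, the convolution and local asymptotic minimax bounds are attained by the estimators satisfying $\sqrt n(\hat{\bth}-\bth)=\bG_n^{-1}\bD_n+o_P(1)$ \cite{Jeganathan,LY}. We therefore put
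\begin{equation}\label{defect}
\mathfrak{e}_n(\bth,P)\triangleq E\min\big\{1,\,|\sqrt n(\hat{\bth}-\bth)-\bG_n(\bth)^{-1}\bD_n(\bth)|\big\},
\end{equation}
where the minimum is 1 if $\bG_n$ is singular. We call $\hat{\bth}$ \textit{efficient for $P$} if $\mathfrak{e}_n(\bth,P)\to0$ for every $\bth$. Estimators may use auxiliary randomization.

\section{A necessary and sufficient condition for adaptivity}\label{sec_main}
Given a family $\cC$ of sources, let $\cC^*$ consist of the sources $(P_n*N(c\mb{1},s\mb{I}_n))$, with $P\in\cC$, $c\in\R$ and $s\geq0$, and of all their subsequences. Thus $\cC^*$ contains $\cC$, and adds an unknown scale and an unknown level of shadowing.

\begin{theorem}\label{th_main}
Let $\cC$ be any family of sources satisfying A1 and A2. The following are equivalent.
\begin{itemize}
\item[(a)] One estimator is efficient for every regular source in $\cC^*$.
\item[(b)] One estimator satisfies $\int_0^\infty e^{-s}\,\mathfrak{e}_n(\bth,P^s)\,ds\to0$ for every $\bth$ and every $P\in\cC$.
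\item[(c)] There are laws $M_n$ on $\R^n$ such that $D(P_n\|M_n)=o(n)$ for every $P\in\cC$.
\item[(d)] For each $\delta>0$, there are prefix codes for $(\lfloor w_t/\delta\rfloor)_{t\leq n}$ whose expected length exceeds the entropy of this vector by $o(n)$, for every $P\in\cC$.
\end{itemize}
\end{theorem}

We call $\cC$ \textit{adaptive} when (a) holds. Property (b) involves no regularity condition, and (d) is the classical notion of weakly universal coding \cite{Davisson}.

The implication (a)$\Rightarrow$(b) follows from (H) and dominated convergence. By Kraft's inequality, (d) is property (c) for the quantized vector, so (c)$\Rightarrow$(d) is data processing. For (d)$\Rightarrow$(c), spread the coding distribution uniformly over the cubes of side $\delta$, and call the result $M_n^{[\delta]}$. The uniform law on such a cube satisfies a logarithmic Sobolev inequality with constant $C\delta^2$ in every dimension \cite[Ch. 5]{BGL}. The chain rule then gives
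\[
D(P_n\|M_n^{[\delta]})\leq o(n)+C\delta^2nJ(P_n),
\]
and $\sum_j2^{-j}M_n^{[1/j]}$ satisfies (c). The two remaining implications are proved in the next subsections.

\subsection{From a universal code to an efficient estimator}
\begin{IEEEproof}[Proof of (c)$\Rightarrow$(a)]
\textit{Step 1: a code for $\cC^*$.} We may assume that $M_n$ has finite moments. Let $(c_i,\sigma_i)$ enumerate the rational points of $\R\times(0,\infty)$, and put $\bar M_n\triangleq n^{-1}\sum_{i\leq n}M_n*N(c_i\mb{1},\sigma_i\mb{I}_n)$. If $Q_n=P_n*N(c\mb{1},s\mb{I}_n)$ with $P\in\cC$, then for $\sigma>0$ and $i\leq n$,
\[
D(Q_n^\sigma\|\bar M_n^\sigma)\leq\ln n+D(P_n\|M_n)+nD\big(N(c,s+\sigma)\|N(c_i,\sigma_i+\sigma)\big).
\]
Consequently,
\begin{equation}\label{codestar}
D(Q_n^\sigma\|\bar M_n^\sigma)=o(n)\qquad\text{for all }Q\in\cC^*,\ \sigma>0.
\end{equation}

\textit{Step 2: an estimator of the score.} The rates in \eqref{regular} and \eqref{codestar} are unknown, so the smoothing level has to be chosen from the data. We use a denoising criterion of the kind introduced in \cite{Vincent}.

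Let $L=\lceil n^{1/10}\rceil$. Draw independently $\gamma$ uniform on $[L,2L]$, $s_j$ uniform on $[1/j,2/j]$ for $j\leq L$, and standard Gaussian vectors $\bz,\bz_1,\ldots,\bz_L$. Given $\bw$, define
\[
\by=\bw+\gamma^{-1/2}\bz,\qquad\by_j=\by+(s_j-1/\gamma)^{1/2}\bz_j,\qquad q_t=\min\{e^{-y_t},\sqrt L\},\qquad\omega_t=1+q_t^2.
\]
Let $\langle\mb{a},\mb{b}\rangle_\omega\triangleq n^{-1}\sum_t\omega_ta_tb_t$, with norm $|\cdot|_\omega$. Among the $L^2$ candidates
\[
\mb{v}^{jK}\triangleq\clip_K\big(m\mb{1}-\brho_{\bar M_n}^{s_j}(\by_j)\big),\qquad1\leq j,K\leq L,
\]
let $\hat{\bpsi}$ be the closest to $m\mb{1}+\sqrt\gamma\,\bz$ in the norm $|\cdot|_\omega$. We claim that, for every regular $Q\in\cC^*$,
\begin{equation}\label{scorecons}
\|\hat{\bpsi}-\bpsi\|\to0\qquad\text{and}\qquad\|\mb{q}\hat{\bpsi}-e^{-\bw}\bpsi\|\to0.
\end{equation}

Let $\mathcal{F}$ be generated by $\gamma$, $\by$ and all the $s_j,\bz_j$. The weights and the candidates are $\mathcal{F}$-measurable. By I1, $m\mb{1}+\sqrt\gamma\,\bz=\bpsi^\circ+\bs{\xi}$, where $\bpsi^\circ\triangleq\bpsi^{1/\gamma}(\by)$. Given $\mathcal{F}$, the vector $\bs{\xi}$ is centered with covariance $\gamma^2\mb{C}_\gamma$. Averaging I4 over $\gamma$ gives $E\,\tr\,\mb{C}_\gamma^2\leq n/L^2$, and hence $E\lambda_{\max}(\mb{C}_\gamma)\leq\sqrt n/L$. For every $\mathcal{F}$-measurable $\mb{e}$ with $|\mb{e}|_\omega\leq1$, it follows that
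\[
E\langle\mb{e},\bs{\xi}\rangle_\omega^2\leq\frac{4L^2(1+L)}{n}E\lambda_{\max}(\mb{C}_\gamma)\leq\frac{8L^2}{\sqrt n}.
\]
Let $\zeta$ be the maximum of $|\langle\mb{e},\bs{\xi}\rangle_\omega|$ over the normalized vectors $\mb{v}^{jK}-\bpsi^\circ$. Then $E\zeta^2\leq8L^4/\sqrt n\to0$. For any candidate $\mb{v}$, the definition of $\hat{\bpsi}$ gives
\[
|\hat{\bpsi}-\bpsi^\circ|_\omega^2-|\mb{v}-\bpsi^\circ|_\omega^2\leq2\zeta\big(|\hat{\bpsi}-\bpsi^\circ|_\omega+|\mb{v}-\bpsi^\circ|_\omega\big),
\]
and therefore
\begin{equation}\label{oracle}
|\hat{\bpsi}-\bpsi|_\omega\leq|\mb{v}-\bpsi|_\omega+2|\bpsi^\circ-\bpsi|_\omega+2\zeta.
\end{equation}

Since $\omega_t\leq1+e^{-2w_t}e^{2|z_t|}$, the array $\omega_t(1+\psi_t^2)$ is UI. So is $\omega_t(\psi_t^\circ)^2\leq E\{\omega_t\psi_t^2|\mathcal{F}\}$. Regularity gives $\|\bpsi^\circ-\bpsi\|\to0$, and thus $E|\bpsi^\circ-\bpsi|_\omega^2\to0$. Next, I1 and I3, the latter applied to $Q_n^{1/j}$ and $\bar M_n^{1/j}$, give
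\[
\|\mb{v}^{jK}-\clip_K\bpsi\|\leq\Big[\frac{2j}{n}D(Q_n^{1/j}\|\bar M_n^{1/j})\Big]^{1/2}+\big[J(Q_n)-J(Q_n^{2/j})\big]^{1/2}.
\]
The right-hand side vanishes when $n\to\infty$ and then $j\to\infty$. The entries on the left are bounded by $2K$ and $\omega_t$ is UI, so the same holds for $E|\mb{v}^{jK}-\clip_K\bpsi|_\omega^2$. Also, $\limsup_nE|\clip_K\bpsi-\bpsi|_\omega^2\to0$ as $K\to\infty$. Hence \eqref{oracle} yields $E|\hat{\bpsi}-\bpsi|_\omega^2\to0$. Finally, $(q_t-e^{-w_t})^2\psi_t^2$ is UI and tends to zero in measure. This proves \eqref{scorecons}.

\textit{Step 3: a one-step correction.} For a trial value $\bth'$, apply Step 2 to $\bw(\bth')$. Define $\hat{\bD}(\bth')$ and $\hat{\bG}(\bth')$ by \eqref{score} and \eqref{Gamma}, with $\hat{\bpsi}$ in place of $\bpsi$ and $q_t$ in place of $e^{-w_t}$. Under $p_{\bth'}$, the pair $(\hat{\bpsi},\mb{q})$ is independent of the directions. Hence, locally uniformly in $\bth'$,
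\[
E|\hat{\bD}(\bth')-\bD_n(\bth')|^2\leq C\big(\|\hat{\bpsi}-\bpsi\|^2+\|\mb{q}\hat{\bpsi}-e^{-\bw}\bpsi\|^2\big)\to0,
\]
and $\hat{\bG}(\bth')-\bG_n(\bth')=o_P(1)$.

Take $\bth'=\bth+\bk_n/\sqrt n$, with $\bk_n$ deterministic and bounded. By contiguity, these two differences are also $o_P(1)$ under $p_{\bth}$. For each $\bh$, we can expand $\ln(p_{\bth'+\bh/\sqrt n}/p_{\bth'})$ by \eqref{lamn} either at $\bth'$ or at $\bth$. Comparing the two expansions gives
\[
\bG_n(\bth')=\bG_n(\bth)+o_P(1),\qquad\bD_n(\bth')=\bD_n(\bth)-\bG_n(\bth)\bk_n+o_P(1).
\]
It follows that
\begin{equation}\label{onestep}
\sqrt n\big(\bth'+n^{-1/2}\hat{\bG}(\bth')^{-1}\hat{\bD}(\bth')-\bth\big)=\bG_n(\bth)^{-1}\bD_n(\bth)+o_P(1).
\end{equation}

We conclude with Le Cam's discretization \cite{LY}. Let $\tilde{\bth}$ be the $\sqrt n$-consistent estimator of Appendix \ref{app_pilot}, rounded to the grid $n^{-1/2}\mathbb{Z}^d$. With probability arbitrarily close to one, it takes one of a bounded number of deterministic values of the above form. So \eqref{onestep} holds at $\bth'=\tilde{\bth}$, and $\hat{\bth}\triangleq\tilde{\bth}+n^{-1/2}\hat{\bG}(\tilde{\bth})^{-1}\hat{\bD}(\tilde{\bth})$ is efficient for $Q$. (We set $\hat{\bth}=\tilde{\bth}$ if $\hat{\bG}(\tilde{\bth})$ is singular.)
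\end{IEEEproof}

\subsection{From an efficient estimator to a universal code}
\begin{IEEEproof}[Proof of (b)$\Rightarrow$(c)]
\textit{Step 1: reading the score off the estimator.} We work at $\bth=\mb{0}$, where $\mb{x}_t=e^{w_t}\mb{u}_t$. Fix a traceless symmetric $\mb{E}\neq\mb{0}$, and let $\epsilon_t$ be $\mb{u}_t^T\mb{E}\mb{u}_t$ scaled to unit variance. The $\epsilon_t$ are iid, centered and bounded. By \eqref{score} and \eqref{Gamma}, there is a fixed multiple $T_n$ of $\sqrt n\,\tr(\hat{\mb{H}}\mb{E})$ such that, under any source with $\mathfrak{e}_n(\mb{0},\cdot)\to0$,
\begin{equation}\label{linear}
T_n=n^{-1/2}\sum\nolimits_t\psi_t\epsilon_t/|\bpsi|_n^2+o_P(1).
\end{equation}
For fixed $\bw,\mb{b}\in\R^n$, put
\[
\ell(\bw,\mb{b})\triangleq E\min\Big\{1,\Big|T_n-n^{-1/2}\sum\nolimits_tb_t\epsilon_t\Big|\Big\},
\]
where the expectation is over the directions and the randomization. This function does not depend on the source. Let $\mb{b}(\bw)$ be the first rational vector that minimizes $\ell(\bw,\cdot)$ to within $1/n$. Define $\hat{\brho}\triangleq m\mb{1}-\mb{b}/|\mb{b}|_n^2$, or $\hat{\brho}=\mb{0}$ if $\mb{b}=\mb{0}$. Let $\hat{\brho}_r$ be its projection on the ball $\{|\cdot|_n\leq r\}$.

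Suppose that $s>0$ and $\mathfrak{e}_n(\mb{0},P^s)\to0$, and work under $P^s$. By \eqref{linear} and the choice of $\mb{b}$,
\[
n^{-1/2}\sum\nolimits_t\big(b_t-\psi_t^s/|\bpsi^s|_n^2\big)\epsilon_t=o_P(1).
\]
Given the radii, the fourth moment of this sum is at most $C$ times its squared variance. The Paley--Zygmund inequality thus gives $\big|\mb{b}-\bpsi^s/|\bpsi^s|_n^2\big|_n=o_P(1)$. By I1, $|\bpsi^s|_n=O_P(1)$ and $E\langle\mb{1},\brho^s\rangle_n^2\leq1/(ns)$, so $|\bpsi^s|_n\geq m-o_P(1)$. We may therefore apply the inversion $\mb{b}\mapsto\mb{b}/|\mb{b}|_n^2$, and obtain $|\hat{\brho}-\brho^s|_n=o_P(1)$. Since $E|\brho^s|_n^4\leq3/s^2$,
\begin{equation}\label{extract}
\limsup_n\|\hat{\brho}_r-\brho^s\|^2\leq\limsup_nE(|\brho^s|_n-r)_+^2\leq\frac{3}{s^2r^2}.
\end{equation}

\textit{Step 2: turning the score into a code.} We use a reversed Gaussian chain, as in diffusion models \cite{Ho}. Given $h>0$ and integers $k,r$, draw $\mb{Y}_k\sim N(\mb{0},kh\mb{I}_n)$ and then, for $i=k,\ldots,1$,
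\[
\mb{Y}_{i-1}\sim N\big(\mb{Y}_i+h\hat{\brho}_r(\mb{Y}_i),\,h\mb{I}_n\big).
\]
Let $M_n^{h,k,r}$ be the law of $\mb{Y}_0$.

Compare this chain with the one that starts from $\mb{Y}_0\sim P_n$ and has independent $N(\mb{0},h\mb{I}_n)$ increments. For the latter, I1 gives $E\{\mb{Y}_{i-1}-\mb{Y}_i|\mb{Y}_i\}=h\brho^{ih}(\mb{Y}_i)$. The cross-entropy of the $i$th backward step is therefore
\[
\frac n2\ln(2\pi eh)-\frac{nh}{2}J(P_n^{ih})+\frac{nh}{2}\|\hat{\brho}_r-\brho^{ih}\|^2.
\]
By I2, the conditional entropy of $\mb{Y}_{i-1}$ given $\mb{Y}_i$ is
\[
\frac n2\ln(2\pi eh)-\frac n2\int_{(i-1)h}^{ih}J(P_n^\sigma)d\sigma\geq\frac n2\ln(2\pi eh)-\frac{nh}{2}J(P_n^{(i-1)h}).
\]
By convexity, $D(P_n^{kh}\|N(\mb{0},kh\mb{I}_n))\leq n\|\bw\|^2/(2kh)$. We add these contributions by the chain rule. The Fisher informations telescope, and data processing gives
\begin{equation}\label{diffcode}
\frac2nD(P_n\|M_n^{h,k,r})\leq\frac{\|\bw\|^2}{kh}+hJ(P_n)+h\sum_{i=1}^k\|\hat{\brho}_r-\brho^{ih}\|^2.
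\end{equation}

Let $M_n^{(j)}$ be the average of $M_n^{h,j^2,j}$ over $h\in[1/j,2/j]$, and let $M_n\triangleq\sum_j2^{-j}M_n^{(j)}$. Fix $P\in\cC$ and a subsequence. By (b), along a further subsequence, $\mathfrak{e}_n(\mb{0},P^s)\to0$ for almost every $s$. Hence, for almost every $h$, \eqref{extract} holds at all the levels $s=ih$. For these $h$, the last term of \eqref{diffcode} has upper limit at most $\sum_i3/(i^2hj^2)\leq5/j$. For fixed $j$, that term is bounded uniformly in $n$ and $h$. Convexity of relative entropy and Fatou's lemma give
\[
\limsup_n\frac2nD(P_n\|M_n)\leq\limsup_n\frac2nD(P_n\|M_n^{(j)})\leq\frac Cj.
\]
Since $j$ and the initial subsequence are arbitrary, (c) follows.
\end{IEEEproof}

\textbf{Remark 1} (\textit{The role of shadowing}): Let $f_0$ be a density on $[-1,1]$ with finite Fisher information. Consider the laws with densities $\prod_tf_0(w_t-3\lambda_t)$, where $\bs{\lambda}\in\{0,1\}^n$. Their supports are disjoint, so their minimax redundancy is $n\ln2$. However, their score is a known function of $\bw$, and the one-step estimator \eqref{onestep} is efficient for all of them. Efficiency at $s=0$ alone therefore does not imply (c).

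\textbf{Remark 2} (\textit{Known location}): Assumption A2 serves only to control the factor $e^{-w_t}$ in the location block. If $\bs{\mu}$ is known, Theorem \ref{th_main} holds under A1 alone. The proof is the same, with $\omega_t=1$ above, and with $\chi=1$ and $d_t=C/\sqrt n$ in Appendix \ref{app_lamn}.

\section{Information bounds for non-adaptive families}\label{sec_price}
We now measure what is lost when the redundancy does not vanish. Fix $n$ and a set $\mathcal{P}_n$ of radial laws. Its minimax redundancy is
\begin{equation}\label{redcap}
R_n\triangleq\inf_M\sup_{P\in\mathcal{P}_n}D(P\|M)=\sup_\pi\sum\nolimits_\lambda\pi_\lambda D(P_\lambda\|\bar P),\qquad\bar P\triangleq\sum\nolimits_\lambda\pi_\lambda P_\lambda.
\end{equation}
The second equality, in which $\pi$ ranges over the discrete priors on $\mathcal{P}_n$, is the redundancy--capacity theorem \cite{Haussler}.

Fix $\bth$ and one direction in the space of shapes. With $\epsilon_t$ as above, the score in that direction can be normalized to $S_P=n^{-1/2}\sum_t\psi_t\epsilon_t$. The information of the oracle is then $\mathcal{I}(P)\triangleq ES_P^2=m^2+J(P)$, which is $m(m+2)\alpha(g)$ in the iid case.

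An \textit{unbiased estimating function} is a function $G$ of the data such that $E\{G|\bw\}=0$ and $E\{G^2|\bw\}<\infty$ for every $\bw$. Its information in the sense of Godambe \cite{Godambe} is $\mathcal{I}_G(P)\triangleq(E\,GS_P)^2/EG^2$, taken as zero if $EG^2\in\{0,\infty\}$. Thus
\begin{equation}\label{loss}
\mathcal{I}(P)-\mathcal{I}_G(P)=\min_{c\in\R}E(S_P-cG)^2.
\end{equation}
We allow $G$ to depend measurably on the shadowing level, and define
\[
\Lambda_n\triangleq\inf_{(G_s)}\ \sup_{P\in\mathcal{P}_n}\int_0^\infty\big[\mathcal{I}(P^s)-\mathcal{I}_{G_s}(P^s)\big]ds.
\]

\begin{theorem}\label{th_price}
Suppose that $\|\bw\|^2\leq K$ and $J(P)\leq K$ for every $P\in\mathcal{P}_n$, where $K\geq1$. Then
\[
\frac{2R_n}{n}-\frac{2K}{n^{1/3}}\leq\Lambda_n\leq\frac{2R_n}{n}.
\]
\end{theorem}
\begin{IEEEproof}
For the upper bound, take a law $M$ with finite moments that nearly attains $R_n$, and put $G_s=n^{-1/2}\sum_t(m-\rho_{M,t}^s)\epsilon_t$. Choose $c=1$ in \eqref{loss} and apply I3.

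For the lower bound, draw $\lambda\sim\pi$ and $\bw\sim P_\lambda$, and let $\by=\bw+\sqrt s\,\bz$ be the log-radii. Write $\bpsi_\lambda$ and $\bar{\bpsi}$ for the functions $\bpsi^s$ of $P_\lambda$ and $\bar P$. By I1,
\begin{equation}\label{diffscore}
\bar{\bpsi}=E\{\bpsi_\lambda|\by\},\qquad\bpsi_\lambda-\bar{\bpsi}=-s^{-1}\big(E\{\bw|\by,\lambda\}-E\{\bw|\by\}\big).
\end{equation}
Put $b_t(\by)\triangleq\sqrt n\,E\{G_s\epsilon_t|\by\}$ and $\mb{e}\triangleq\mb{b}/|\mb{b}|_n$, with $\mb{e}=\mb{0}$ if $\mb{b}=\mb{0}$. These functions do not depend on $\lambda$. Let $\Pi$ be the projection orthogonal to $\mb{e}$. Since the $\epsilon_t$ are orthonormal, Bessel's inequality gives, for every $c$,
\[
E\{(S_{P_\lambda^s}-cG_s)^2|\by,\lambda\}\geq|\bpsi_\lambda-c\mb{b}|_n^2\geq|\Pi\bpsi_\lambda|_n^2.
\]
Centering given $\by$ can only decrease the second moment. Hence the $\pi$-average of the loss at level $s$ is at least
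\begin{equation}\label{twoterms}
\|\Pi(\bpsi_\lambda-\bar{\bpsi})\|^2=\|\bpsi_\lambda-\bar{\bpsi}\|^2-E\langle\bpsi_\lambda-\bar{\bpsi},\mb{e}\rangle_n^2.
\end{equation}

By I3, the first term integrates to $\frac2n\sum_\lambda\pi_\lambda D(P_\lambda\|\bar P)$. The second term is at most $K$. By \eqref{diffscore}, it is also at most $E\lambda_{\max}(\mb{C}_{1/s})/(ns^2)$, where the posterior covariance is computed under $\bar P$. We use the first bound for $s<s_0\triangleq n^{-1/3}$ and the second for $s\geq s_0$. By the Cauchy--Schwarz inequality and I4, the integral of the second term is at most
\[
Ks_0+\frac1n\int_0^{1/s_0}\big(E\,\tr\,\mb{C}_\gamma^2\big)^{1/2}d\gamma\leq Ks_0+\sqrt{\frac{K}{ns_0}}\leq\frac{2K}{n^{1/3}}.
\]
Taking the supremum over $\pi$ in \eqref{redcap} completes the proof.
\end{IEEEproof}

Roughly speaking, each nat per symbol that a universal code must waste corresponds to two units of integrated information lost on the shape. The theorem fixes the total, but not the levels at which it is lost. In Remark 1, the total tends to $2\ln2$, although nothing is lost at $s=0$.

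\section{Parameterized location vector and shape matrix}\label{sec_par}
Suppose now that $\bth=\bth(\bs{\vartheta})$, where $\bs{\vartheta}$ collects the parameters of interest and the finite-dimensional nuisance parameters other than the scale. The scale remains free.

\begin{corollary}\label{cor_par}
Let $\bs{\vartheta}\mapsto\bth(\bs{\vartheta})$ be a $C^1$ embedding of an open set, with Jacobian $\mb{D}$. Let $\cC$ satisfy A1, A2 and (c). Then one estimator satisfies
\[
\sqrt n(\hat{\bs{\vartheta}}-\bs{\vartheta})=(\mb{D}^T\bG_n\mb{D})^{-1}\mb{D}^T\bD_n+o_P(1)
\]
for every $\bs{\vartheta}$ and every regular source in $\cC^*$. It is thus efficient in the submodel where both the scale and the radial law are known.
\end{corollary}
\begin{IEEEproof}
Let $\hat{\bs{\vartheta}}$ minimize $(\hat{\bth}-\bth(\cdot))^T\hat{\bG}(\tilde{\bth})(\hat{\bth}-\bth(\cdot))$ to within $n^{-2}$. The matrix $\hat{\bG}(\tilde{\bth})$ equals $\bG_n+o_P(1)$, so it and its inverse are bounded in probability. Comparison with the true value gives $\bth(\hat{\bs{\vartheta}})-\bth(\bs{\vartheta})=O_P(n^{-1/2})$. As the map is an embedding, $\hat{\bs{\vartheta}}-\bs{\vartheta}=O_P(n^{-1/2})$. Linearizing the criterion and using $\sqrt n(\hat{\bth}-\bth)=\bG_n^{-1}\bD_n+o_P(1)$ gives the result.
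\end{IEEEproof}

The low-rank scatter model of \cite{FDO} has a free scale. The corollary applies to it on any parameter set on which the normalized scatter matrix defines an embedding.

\section{Applications to stationary and compound-Gaussian data}\label{sec_app}
Every result on universal coding now translates into a result on adaptivity. For example, on a countable alphabet, the stationary ergodic sources whose marginals have finite cross-entropy with respect to one fixed law admit a weakly universal code \cite{Davisson,Kieffer}. So the stationary ergodic sources satisfying A1 and A2, which include the iid ones, form an adaptive family.

The converse part of Theorem \ref{th_main} also locates the point at which adaptivity stops. If $\cC$ consists of all sources with $P_n\in\mathcal{P}_n$, then (c) means exactly that $R_n=o(n)$. We apply this to the compound-Gaussian model
\begin{equation}\label{cg}
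\mb{x}_t=\bs{\mu}+e^{\lambda_t}\mb{V}^{1/2}\mb{n}_t,\qquad\lambda_t\in[-A,A],\quad m\geq3,
\end{equation}
where $A>0$ is fixed and the $\mb{n}_t$ are iid $N(\mb{0},\mb{I}_m)$ and independent of the log-textures $\bs{\lambda}$. Here $\psi_t=E\{|\mb{n}_t|^2\,|\,\bw\}$. By Jensen's inequality, A1 and A2 hold whatever the law of $\bs{\lambda}$.

\begin{corollary}\label{cor_cg}
In the model \eqref{cg}, the following statements hold.
\begin{enumerate}
\item Let $\bs{\lambda}$ be an unknown element of a set $\mathcal{L}_n$, and let $N_n(\eta)$ be the $\eta$-covering number of $\mathcal{L}_n$ for $|\cdot|_n$. All sources in $\cC^*$ are regular, and the family is adaptive if and only if $\ln N_n(\eta)=o(n)$ for every $\eta>0$.
\item The piecewise constant textures with at most $k_n$ jumps form an adaptive family if and only if $k_n=o(n)$.
\item Fix $q\geq2$ texture levels. The Markov chains of order $k_n$ on these levels, with arbitrary transition probabilities and initial law, form an adaptive family if and only if $q^{k_n}=o(n)$.
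\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) Each $P_{\bs{\lambda}}$ is a product of translates of one density. So $J(P_{\bs{\lambda}}^s)$ depends only on $s$ and is right-continuous, which gives regularity. A Gaussian computation gives $D(P_{\bs{\lambda}}\|P_{\bs{\lambda}'})\leq Cn|\bs{\lambda}-\bs{\lambda}'|_n^2$. A uniform mixture over a net then shows that $R_n\leq\ln N_n(\eta)+Cn\eta^2$.

Conversely, suppose that $\ln N_n(\eta)\geq cn$ along a subsequence. The Hellinger affinity of two laws at distance at least $\eta$ is $\prod_t\cosh(\lambda_t-\lambda_t')^{-m/2}\leq e^{-c'n}$. Choose $\lfloor e^{c''n}\rfloor$ points that are $\eta$-separated, with $0<c''<\min\{c,c'\}$. By the union bound, maximum likelihood identifies them with vanishing error probability. Fano's inequality and \eqref{redcap} give $R_n\geq(c''-o(1))n$.

We also note a consequence. A ball of radius $\eta$ contains at most $e^{\kappa(\eta)n}$ sequences with values in a fixed finite set, where $\kappa(\eta)\to0$ as $\eta\to0$. So a family is not adaptive if it contains $e^{cn}$ such deterministic sequences for infinitely many $n$.

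2) We have $N_n(\eta)\leq\sum_{j\leq k_n}\binom nj(1+2A/\eta)^{j+1}$, which is $e^{o(n)}$ if $k_n=o(n)$. On the other hand, the family contains at least $2^{\min\{k_n,n\}}$ sequences with values in $\{0,A\}$.

3) The Krichevsky--Trofimov code \cite{KT}, applied in each of the $q^{k_n}$ contexts, has redundancy at most
\[
k_n\ln q+C_qq^{k_n}\big[1+\ln(1+nq^{-k_n})\big].
\]
This is $o(n)$ if $q^{k_n}=o(n)$, and data processing transfers the bound from $\bs{\lambda}$ to $\bw$. Otherwise, along a subsequence there is $k\leq k_n$ with $cn\leq q^k\leq n$. There are $(q!)^{q^{k-1}}$ de Bruijn cycles of order $k$ with a marked starting point \cite{AEB}. Each is a deterministic Markov chain of order $k$, and their first $n$ symbols are distinct. The family is therefore not adaptive.
\end{IEEEproof}

If the textures are unrestricted, $\mathcal{L}_n=[-A,A]^n$, then $R_n/n$ is the Shannon capacity of the memoryless channel $\lambda\mapsto\lambda+\ln|\mb{n}|$ with inputs in $[-A,A]$. By Theorem \ref{th_price}, $\Lambda_n$ converges to twice this capacity.

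\section{Conclusion}\label{sec_con}
For elliptical data with dependent radii, orthogonality to the nuisance tangent space always holds, so it cannot tell which assumptions may be dropped. Under A1 and A2, and across shadowing levels, this is decided by the redundancy of the family of radial laws. Adaptivity holds exactly when the redundancy per symbol vanishes, and in general the redundancy determines the integrated minimax loss of information on the shape. The estimator constructed here is randomized, and we have not addressed its computation or its finite-sample behavior. Models in which the directions are dependent, or influence later radii, are not covered by these results.

\appendix[Some technical results and their proofs]

\subsection{Random perturbations of smoothed functions}\label{app_pert}
A change of order $n^{-1/2}$ in $\bth$ moves the vector $\bw(\bth)$ by a Euclidean distance of order one, so a Taylor expansion is not sufficient. The following lemma uses the randomness of the directions instead. It holds for every $\bw$, and this is why no mixing assumption is needed.

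\begin{lemma}\label{lem_pert}
Let $F_t(\bw)=EF_t^0(\bw+\sqrt s\,\bz)$, with $F_t^0$ measurable and $|F_t^0|\leq K$. Let $(c_t,\delta_t)$, $t\leq n$, be independent pairs such that
\[
Ec_t=0,\qquad|c_t|\leq K,\qquad|\delta_t|\leq d_t,\qquad|E\delta_t|\leq d_t^2,
\]
where the constants $d_t$ satisfy $\sum_td_t^2\leq K$ and $d_*\triangleq\max_td_t\leq1$. Then, for every $\bw\in\R^n$ and with $C=C(s,K)$,
\begin{equation}\label{pa}
E[F_t(\bw+\bdel)-F_t(\bw)]^2+E[\partial_tF_t(\bw+\bdel)-\partial_tF_t(\bw)]^2\leq Cd_*,
\end{equation}
\begin{equation}\label{pb}
E\Big|n^{-1/2}\sum\nolimits_t\big\{c_t[F_t(\bw+\bdel)-F_t(\bw)]-E(c_t\delta_t)\,\partial_tF_t(\bw)\big\}\Big|\leq C\big(\sqrt{d_*}+n^{-1/2}\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $L_{\bdel}(\bz)=\exp(\bdel^T\bz/\sqrt s-|\bdel|^2/(2s))$. Then
\[
F_t(\bw+\bdel)-F_t(\bw)=E_{\bz}\{F_t^0(\bw+\sqrt s\,\bz)(L_{\bdel}(\bz)-1)\}.
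\]
Write the square as an integral over two independent copies $\bz,\bz'$, average over $\bdel$, and apply the Cauchy--Schwarz inequality in $(\bz,\bz')$. With $\bdel'$ an independent copy of $\bdel$, this gives
\[
E[F_t(\bw+\bdel)-F_t(\bw)]^2\leq K^2\big[E(e^{\bdel^T\bdel'/s}-1)^2\big]^{1/2}.
\]
Now $|\bdel^T\bdel'|\leq K$ and $E(\bdel^T\bdel')^2\leq\sum_td_t^4+(\sum_td_t^4)^2\leq Cd_*^2$. This bounds the first term of \eqref{pa}. The function $\partial_tF_t$ has the same form as $F_t$, with variance $s/2$ and bound $K\sqrt{2/s}$. So \eqref{pa} follows.

Gaussian integration by parts gives $|\nabla F_t|\leq K/\sqrt s$ and $|\partial_r^2F_t|\leq2K/s$. Let $\bdel^t$ and $\bdel^{tr}$ denote $\bdel$ with the indicated entries set to zero, and let $D_t\triangleq F_t(\bw+\bdel^t)-F_t(\bw)$. Then
\[
F_t(\bw+\bdel)-F_t(\bw)=D_t+\delta_t\,\partial_tF_t(\bw+\bdel)+O(d_t^2).
\]
The remainders contribute $O(n^{-1/2})$ to \eqref{pb}. By \eqref{pa}, replacing $\partial_tF_t(\bw+\bdel)$ by $\partial_tF_t(\bw)$ costs at most $Cn^{-1/2}\sum_td_t\sqrt{d_*}\leq C\sqrt{d_*}$. By independence, replacing $c_t\delta_t$ by its mean then costs $O(n^{-1/2})$.

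It remains to bound $\sum_tc_tD_t$. For $r\neq t$, put $D_{tr}\triangleq F_t(\bw+\bdel^t)-F_t(\bw+\bdel^{tr})$. The variable $D_t$ does not involve the $t$th pair, and $D_t-D_{tr}$ involves neither the $t$th nor the $r$th. Since the $c_t$ are centered, $E\{c_tc_rD_tD_r\}=E\{c_tc_rD_{tr}D_{rt}\}$. Therefore
\[
E\Big(\sum\nolimits_tc_tD_t\Big)^2\leq K^2\sum\nolimits_t\Big(ED_t^2+\sum\nolimits_{r\neq t}ED_{tr}^2\Big).
\]
By \eqref{pa} applied to $\bdel^t$, $ED_t^2\leq Cd_*$. Moreover, $|D_{tr}|\leq d_r|\partial_rF_t(\bw+\bdel^t)|+Cd_r^2$, so $\sum_rD_{tr}^2\leq Cd_*^2$. The last display is thus at most $Cnd_*$, which proves \eqref{pb}.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop_lamn}}\label{app_lamn}
\textit{Step 1: proof of the first statement.} By A1 and A2, $\bG_n=O_P(1)$. By I1, the $L^2$ norm of $\langle\mb{1},\brho\rangle_n$ is at most $\|\brho-\brho^s\|+(ns)^{-1/2}$ for each $s>0$. It therefore tends to zero, and $|\bpsi|_n\geq m-o_P(1)$. Also,
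\[
|e^{-\bw}\bpsi|_n\geq e^{-a}\big(|\bpsi|_n-|\bpsi1_{\bw>a}|_n\big).
\]
Since $\psi_t^2$ is UI and $\|\bw\|$ is bounded, $\limsup_n\|\bpsi1_{\bw>a}\|\to0$ as $a\to\infty$. Hence $\bG_n^{-1}=O_P(1)$.

Given $\bw$, the vectors $\psi_t\mb{a}_t$ are independent, centered, and bounded by $C|\psi_t|(1+e^{-w_t})$. The squares of these bounds are UI, so the largest bound is $o_P(\sqrt n)$. Lindeberg's theorem applies.

\textit{Step 2: a smooth approximation of the score.} Write $\bh=\bh_n$ and fix $\eta>0$. By uniform integrability, there is a smooth $\chi:\R\to[0,1]$, equal to 0 near $-\infty$ and to 1 near $+\infty$, such that $\limsup_n\|(1-\chi(\bw))(1+e^{-\bw})\bpsi\|\leq\eta$. Put
\[
\mb{F}(\bw)\triangleq E_{\bz}\,\clip_K\bpsi^s(\bw+\sqrt s\,\bz).
\]
By Jensen's inequality, I1 and \eqref{regular}, $\limsup_n\|\mb{F}-\bpsi\|$ is arbitrarily small if we take $s$ small and then $K$ large. We choose them so that $\limsup_n\|\chi(\bw)(1+e^{-\bw})(\mb{F}-\bpsi)\|\leq\eta$. Define
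\[
c_t(\bth)\triangleq\chi(w_t(\bth))\,\bh^T\mb{a}_t(\bth),\qquad T(\bth)\triangleq n^{-1/2}\sum\nolimits_tF_t(\bw(\bth))\,c_t(\bth).
\]
Under $p_{\bth}$, locally uniformly in $\bth$,
\begin{equation}\label{approx}
\limsup_nE|T(\bth)-\bh^T\bD_n(\bth)|^2\leq C\eta^2.
\end{equation}

\textit{Step 3: linearization of $T$.} Locally uniformly in $\bth$, the derivatives of order $j\leq3$ of $w_t(\bth)$ are bounded by $C(1+e^{-w_t(\bth)})^j$. Because of the cutoff, $c_t$ and its first two derivatives are bounded uniformly in $\mb{x}_t$. Let $\mb{r}_{\bth}(w)\triangleq E\{\nabla c_t(\bth)|w_t=w\}$, under $p_{\bth}$. The functions $\mb{r}_{\bth}(w)$ and $\chi(w)\mb{K}_{\bth}(w)$ are polynomials in $e^{-w}$ with coefficients smooth in $\bth$, each term being multiplied by $\chi$ or $\chi'$. They are thus bounded and Lipschitz in $(\bth,w)$, for $\bth$ in a compact set. Define
\[
\mb{B}(\bth)\triangleq n^{-1}\sum\nolimits_t\big[F_t(\bw)\,\mb{r}_{\bth}(w_t)-\partial_tF_t(\bw)\,\chi(w_t)\mb{K}_{\bth}(w_t)\bh\big]\Big|_{\bw=\bw(\bth)}.
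\]
Let $\bth'$ and $\bk$ be bounded sequences, and $\bth''=\bth'+\bk/\sqrt n$. We claim that, under $p_{\bth'}$,
\begin{equation}\label{lin}
T(\bth'')=T(\bth')+\bk^T\mb{B}(\bth')+o_P(1),\qquad\mb{B}(\bth'')=\mb{B}(\bth')+o_P(1).
\end{equation}

Condition on $\bw=\bw(\bth')$. Put $\delta_t=w_t(\bth'')-w_t$ and $d_t=C(1+e^{-w_t})/\sqrt n$, with $C$ large. By A2, $\sum_td_t^2=O_P(1)$ and $d_*=o_P(1)$. When $d_*$ is small, Taylor's formula gives $|\delta_t|\leq d_t$ and $|\delta_t+\bk^T\mb{a}_t(\bth')/\sqrt n|\leq d_t^2$. In particular, $|E\delta_t|\leq d_t^2$. With $\tilde c_t\triangleq c_t(\bth'')-Ec_t(\bth'')$, it also gives
\begin{align*}
Ec_t(\bth'')&=n^{-1/2}\bk^T\mb{r}_{\bth'}(w_t)+O(n^{-1}),\\
\tilde c_t-c_t(\bth')&=O(n^{-1/2}),\\
E(\tilde c_t\delta_t)&=-n^{-1/2}\chi(w_t)\,\bk^T\mb{K}_{\bth'}(w_t)\bh+O(d_t^2).
\end{align*}
Now write
\[
T(\bth'')=n^{-1/2}\sum\nolimits_t\tilde c_tF_t(\bw+\bdel)+n^{-1/2}\sum\nolimits_tEc_t(\bth'')\,F_t(\bw+\bdel).
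\]
Apply \eqref{pb} to the first sum and \eqref{pa} to the second. The variables $\tilde c_t-c_t(\bth')$ are independent and centered, so $n^{-1/2}\sum_t\tilde c_tF_t(\bw)=T(\bth')+o_P(1)$. This proves the first part of \eqref{lin}. The second part follows from \eqref{pa} and the Lipschitz property of the coefficients.

\textit{Step 4: integration along a segment.} For $\tau\in[0,1]$, let $p_\tau$ be the density at $\bth_n+\tau\bh/\sqrt n$, and let $S_\tau\triangleq\bh^T\bD_n(\bth_n+\tau\bh/\sqrt n)$. Since $f$ has an integrable weak gradient, $\tau\mapsto p_\tau$ is absolutely continuous at almost every data point, with derivative $S_\tau p_\tau$. Moreover, $E_\tau S_\tau^2\leq C$, and hence $\int|p_\tau-p_{\tau'}|\leq C|\tau-\tau'|$.

Put $U=T(\bth_n)$ and $B=-\bh^T\mb{B}(\bth_n)$. Apply \eqref{approx} and \eqref{lin} with $\bth'=\bth_n+\tau\bh/\sqrt n$ and $\bk=-\tau\bh$, and let $\eta$ tend to zero slowly enough with $n$. We obtain statistics $U$ and $B$, which do not depend on $\tau$, such that
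\begin{equation}\label{path}
\sup_\tau E_\tau\min\{1,|S_\tau-U+\tau B|\}\to0.
\end{equation}
In addition, $B$ is a function of $\bw(\bth_n)$.

The pair $(U,B)$ is tight under each $p_\tau$. Indeed, $U-\tau B$ is tight under $p_\tau$, and $U-\tau'B$ is tight under $p_{\tau'}$. For $\tau'\neq\tau$, it follows that
\[
\lim_{a\to\infty}\limsup_n\Pr\nolimits_\tau(|B|>a)\leq C|\tau-\tau'|,
\]
and we let $\tau'\to\tau$.

On the event $\mathcal{E}=\{|U|+|B|\leq a\}$, differentiation in $\tau$ gives
\[
\int_{\mathcal{E}}\big|p_\tau e^{-\tau U+\tau^2B/2}-p_0\big|\leq e^a\int_0^1E_\sigma\{|S_\sigma-U+\sigma B|\,1_{\mathcal{E}}\}\,d\sigma.
\]
The right-hand side tends to zero, by \eqref{path} and the $L^2$ bound on $S_\sigma$. Together with tightness, this shows that $p_\tau$ and $p_0$ are mutually contiguous, and that
\[
\ln(p_\tau/p_0)=\tau U-\tau^2B/2+o_P(1).
\]

\textit{Step 5: identification of $B$.} Under $p_0$, $U=\bh^T\bD_n(\bth_n)+o_P(1)$, while $B$ and $\bh^T\bG_n\bh$ are functions of the radii. By Step 1, every subsequential limit of $(U,B,\bh^T\bG_n\bh)$ has the form $(\sqrt G\,Z,B_\infty,G)$, where $Z$ is standard normal and independent of $(B_\infty,G)$. By contiguity, the limiting likelihood ratios have mean one. So
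\[
E\exp\big(\tau^2(G-B_\infty)/2\big)=1\qquad\text{for all }\tau\in[0,1].
\]
Taking $\tau^2=1/2$ and $\tau^2=1$ shows that $\exp((G-B_\infty)/4)$ has mean one and variance zero. Hence $B=\bh^T\bG_n\bh+o_P(1)$, and \eqref{lamn} follows. \hfill\IEEEQED

\subsection{A preliminary estimator}\label{app_pilot}
We show that one estimator is $\sqrt n$-consistent for every source satisfying A1 and A2.

Let $\tilde{\bs{\mu}}$ be the coordinatewise median. Given $\bw$, the variables $x_{ti}-\mu_i$, $t\leq n$, are independent, continuous and symmetric. For $a$ large, with probability close to one, at least half of the $w_t$ are below $a$. For those $t$ and large $n$,
\[
\Pr(0<x_{ti}-\mu_i<K/\sqrt n\,|\,\bw)\geq c_aK/\sqrt n.
\]
The number of observations below $\mu_i+K/\sqrt n$ then has conditional mean at least $n/2+c_aK\sqrt n/2$ and conditional variance at most $n/4$. Chebyshev's inequality and symmetry give $\tilde{\bs{\mu}}-\bs{\mu}=O_P(n^{-1/2})$.

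Let $\mb{v}_t$ and $\tilde{\mb{v}}_t$ be the unit vectors along $\mb{x}_t-\bs{\mu}$ and $\mb{x}_t-\tilde{\bs{\mu}}$. The $\mb{v}_t$ are iid, and their law does not depend on the source. By A2,
\[
n^{-1}\sum\nolimits_t|\tilde{\mb{v}}_t-\mb{v}_t|\leq C|\tilde{\bs{\mu}}-\bs{\mu}|\,n^{-1}\sum\nolimits_te^{-w_t}=O_P(n^{-1/2}).
\]
Let $\tilde{\mb{V}}$ be Tyler's estimator \cite{Tyler} computed from the $\tilde{\mb{v}}_t$, or $\mb{I}_m$ if it does not exist. Writing $\tilde{\mb{V}}=\mb{V}^{1/2}e^{\mb{E}}\mb{V}^{1/2}$, it minimizes
\[
n^{-1}\sum\nolimits_t\ln\big(\tilde{\mb{v}}_t^T\mb{V}^{-1/2}e^{-\mb{E}}\mb{V}^{-1/2}\tilde{\mb{v}}_t\big)
\]
over traceless symmetric $\mb{E}$. This criterion is convex along rays from the origin. Near the origin, its derivatives are Lipschitz functions of the unit vectors, so replacing $\tilde{\mb{v}}_t$ by $\mb{v}_t$ changes them by $O_P(n^{-1/2})$. Its gradient at the origin is therefore $O_P(n^{-1/2})$. Its Hessian converges uniformly near the origin to a continuous limit, whose value at the origin is the positive definite form $\tr(\mb{E}^2)/(m+2)$. Hence a minimizer exists with probability tending to one, and every minimizer is $O_P(n^{-1/2})$. \hfill\IEEEQED

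\end{document}
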